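# Rank-One Damping with Random Gains Almost Surely Stabilizes the Projection Neural Network for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection neural network converges when a Hessian or Jacobian is positive definite, but it can oscillate forever on a merely monotone problem. We attach one linear neuron with random weights and give each original neuron a random gain in $[1/2,1]$. Nothing is tuned to the problem or varied in time. Consider any solvable, monotone, locally Lipschitz variational inequality on a box in $R^N$, fixed before the random draw. We prove that, almost surely, all trajectories starting in the box converge to solutions. At any given time $t$, with probability at least $1-\delta$, the residual of the current state is $O(N^3\delta^{-2}\log^2(eN/\delta)\,t^{-1/2})$. The implied constant depends only on the initial energy and a local Lipschitz constant, and the exponent $1/2$ is sharp for this network. For affine problems with a given matrix and box, convergence is almost surely exponential, simultaneously for all constant terms that admit a solution. The same device almost surely stabilizes the flow of any given maximal monotone operator on $R^N$ that has a zero.

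**Key words:** Neural networks, monotone variational inequality, rank-one damping, eigenvalue spacing, exponential convergence.

## 1. INTRODUCTION

Solving an optimization problem by letting a circuit settle goes back to Pyne (1956) and Kennedy and Chua (1988). One of the simplest such circuits is the projection network

$$\dot u=-u+P_\Omega(u-H(u)). \tag{1}$$

It contains one copy of the operator $H$ and one layer of limiters, and it needs no knowledge of a Lipschitz constant. Xia (2004) and Alipour *et al.* (2011) use networks of this form for problems with nonlinear constraints. The convergence theorems of Alipour *et al.* assume a positive definite Hessian or Jacobian. Some such assumption is necessary, since (1) can have periodic orbits when $H$ is only monotone (Liang, 2002). The analogous oscillations of contractive flows are described by Dafermos and Slemrod (1973) and Holding and Lestas (2021).

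There are three standard remedies. The first evaluates the operator twice, with a step restricted by the Lipschitz constant (Korpelevich, 1976). The second adds an anchor whose gain is driven to zero (Suh *et al.*, 2023). This gives a better worst-case rate than ours, but the weights are no longer constant. The third adds fixed damping and is closest to our work. You *et al.* (2024) attach an auxiliary state to every variable of a saddle flow, which doubles the dimension. Yamashita *et al.* (2020) place a stable zero in every primal channel. Their scheme includes augmented Lagrangian dynamics, which need no extra states but rely on the Lagrangian form of the problem.

We show that damping in a single direction is enough for a general monotone problem, provided that the direction and the gains are random. We keep just one auxiliary state of the kind used by You *et al.* The resulting network has constant weights and $N+1$ neurons. It converges almost surely, in a time polynomial in $N$ with high probability, and exponentially on affine problems. Partial damping has been studied for linear oscillator networks (Koerts *et al.*, 2016). We know of no earlier convergence theorem for rank-one damping of general monotone flows.

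The main difficulty is that the trajectory depends on the random weights, so the Jacobians that it meets are not independent of them. We pool the trajectories for all values of the weights, and show that the pooled curves nearly obey one nonrandom skew linear law. Random gains separate the frequencies of this law, and one neuron can then observe all of them.

Section 2 states the problem and Section 3 gives the network. Section 4 proves global convergence and the rate. Section 5 treats exponential convergence, and Section 6 treats maximal monotone operators. Section 7 gives examples on sharpness, and Section 8 concludes.

## 2. Problem Formulation

We seek $u^*\in\Omega$ such that

$$(u-u^*)^TH(u^*)\ge 0\qquad\forall u\in\Omega. \tag{2}$$

**Standing assumption (Sections 2–5).** The set $\Omega\subset R^N$ is a product of nonempty closed intervals, possibly unbounded. The map $H:\Omega\to R^N$ is monotone and locally Lipschitz. Problem (2) has a solution.

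This covers the two problem classes of Alipour *et al.* (2011) without positive definiteness. Let $F$ be monotone and $C^1$ (with $F=\nabla f$ for a convex program). Let $g$ be concave and $C^2$, and let the feasible set be $\{x\ge0:\ g(x)\ge0,\ Ax=b\}$. The Karush-Kuhn-Tucker system, which we assume solvable, is (2) with

$$\Omega=R^n_+\times R^m_+\times R^r,\qquad H(x,y,z)=\big(F(x)-\nabla g(x)^Ty-A^Tz,\ \ g(x),\ \ Ax-b\big).$$

This $H$ is monotone on $\Omega$ by the computation in their Lemma 6.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$ for the Frobenius and trace norms, and $\|\cdot\|_1$ for the norm of $L^1(R)$. The letter $C$ denotes absolute constants. The residual is $\operatorname{res}(u)=|u-P_\Omega(u-H(u))|$.

**Lemma 1:** The projection $P_\Omega$ is nonexpansive, and $P_\Omega(u+\nu)=u$ if and only if $\nu$ lies in the normal cone $N_\Omega(u)$. The solution set of (2) is closed and convex, and equals $\{u:\operatorname{res}(u)=0\}$.

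**Proof:** See (Facchinei and Pang, 2003).

**Lemma 2:**

i) For a consistent finite system of linear equations and inequalities, the distance to the solution set is at most a constant times the largest violation.

ii) If $V$ is piecewise affine and has a zero, there is $\kappa$ such that $\operatorname{dist}(v,V^{-1}(0))\le\kappa|V(v)|$ whenever $|V(v)|$ is small enough.

**Proof:** See (Hoffman, 1952) and (Robinson, 1981).

**Lemma 3:** If $P_1,P_2$ are symmetric positive semidefinite, then $\|P_1^{1/2}-P_2^{1/2}\|_F^2\le\|P_1-P_2\|_{tr}$.

**Proof:** See (Powers and Størmer, 1970).

## 3. Neural Network Model

Draw $d_1,\dots,d_N$ uniformly from $[1/2,1]$ and $c$ uniformly from the unit sphere of $R^N$, all independently. Put $D=\operatorname{diag}(d_i)$ and $\omega=(D,c)$. All probabilities in the theorems refer to this single draw. The network has state $v=(u,w)\in\Omega\times R$ and is

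$$\frac{d}{dt}\begin{pmatrix}u\\ w\end{pmatrix}=V(v):=\begin{pmatrix}-u+P_\Omega\big(u-D(H(u)+c\,\sigma)\big)\\ \sigma\end{pmatrix},\qquad \sigma=c^Tu-w. \tag{3}$$

It adds one integrator and $O(N)$ constant weights to (1).

The normal cones of a box are invariant under $D$. By Lemma 1, the first line of (3) is therefore equivalent to

$$\nu:=-D^{-1}\dot u-H(u)-c\sigma\ \in\ N_\Omega(u+\dot u). \tag{4}$$

Fix a solution $u^*$, and put $v^*=(u^*,c^Tu^*)$ and

$$\xi=u-u^*,\qquad a=H(u)+\nu=-D^{-1}\dot\xi-c\dot w,\qquad \alpha=\nu^T\dot u,\qquad \varphi=a^T\xi+\alpha .$$

Since $u,u^*\in\Omega$, (4) and monotonicity give

$$\alpha\ge0,\qquad \varphi=H(u)^T\xi+\nu^T(u+\dot u-u^*)\ge0, \tag{5}$$

and both terms of $\varphi$ are nonnegative.

Let $\|v\|_D^2=u^TD^{-1}u+w^2$, so that $|v|^2\le\|v\|_D^2\le2|v|^2$. Let $\hat H(v)=(H(u)+c\sigma,-\sigma)$. We use the gap function of Fukushima (1992) and the energy of Gao and Liao (2003) and Alipour *et al.* (2011), in this metric:

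$$G(v)=\max_{\bar v\in\Omega\times R}\Big\{\hat H(v)^T(v-\bar v)-\tfrac12\|v-\bar v\|_D^2\Big\},\qquad E(v)=G(v)+\tfrac12\|v-v^*\|_D^2 .$$

**Theorem 1:** For every $\omega$:

i) Each $v(0)\in\Omega\times R$ gives a unique bounded trajectory in $\Omega\times R$, depending continuously on $(v(0),\omega)$.

ii) The equilibria are the points $(u^*,c^Tu^*)$ with $u^*$ solving (2). Each is Lyapunov stable.

iii) Along trajectories, $G=\alpha+\frac12\|\dot v\|_D^2$ and $\operatorname{res}(u)\le4\sqrt G$. For almost all $t$,

$$\dot G\le-\alpha-\dot\sigma^2,\qquad \dot E\le-\varphi-\sigma^2-\dot\sigma^2. \tag{6}$$

iv) At any two points of any two trajectories, even with different values of $\omega$,

$$a^T\tilde\xi+\tilde a^T\xi\le\varphi+\tilde\varphi. \tag{7}$$

**Proof:** Extend $H$ by $H\circ P_\Omega$. Then $V$ is locally Lipschitz in $(v,\omega)$, which gives local existence, uniqueness and continuous dependence. The formula $u(t)=e^{-t}u(0)+\int_0^te^{s-t}P_\Omega(\cdots)\,ds$ shows that $u(t)\in\Omega$. The equilibria are read off from (4).

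The maximum defining $G$ is attained only at $\bar v=v+\dot v$, and $\hat H(v)+(D^{-1}\dot u,\dot w)=(-\nu,0)$. This gives the formula for $G$. The maximum is a $C^1$ function of the pair $(v,\hat H)$, and $\hat H(v(t))$ is locally Lipschitz in $t$. Hence, almost everywhere,

$$\dot G=-\dot v^T\frac{d}{dt}\hat H(v)-\nu^T\dot u=-\dot u^T\frac d{dt}H(u)-\dot\sigma^2-\alpha\le-\dot\sigma^2-\alpha,$$

by monotonicity. Also $\frac d{dt}\frac12\|v-v^*\|_D^2=-a^T\xi-\sigma^2$. Adding these proves (6). Since $E$ is continuous, $E(v^*)=0$ and $E\ge\frac12|v-v^*|^2$, we obtain boundedness, global existence and stability.

By (4), $u+\dot u=P_\Omega(u+\dot u+\nu)$. Therefore

$$\operatorname{res}(u)\le|\dot u|+|\dot u+\nu+H(u)|\le2|\dot u|+|\sigma|\le4\sqrt G .$$

Finally, monotonicity and (4) give

$$(a-\tilde a)^T(\xi-\tilde\xi)\ge\nu^T(u-\tilde u)+\tilde\nu^T(\tilde u-u)\ge-\alpha-\tilde\alpha,$$

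which is (7). ∎

## 4. Analysis of the Network Dynamics and Global Convergence

The first lemma will produce the linear law. Mean-square Procrustes bounds of this kind are known (Arias-Castro *et al.*, 2020; Maystre *et al.*, 2025). We need an $L^1$ bound, and obtain it with the change of variables of Lewis (1978).

**Lemma 4:** Let $(X,Y)$ be an integrable random vector in $R^N\times R^N$, and let $(\tilde X,\tilde Y)$ be an independent copy. There is a nonrandom orthogonal matrix $Q$ such that

$$\big(\mathbb E|Y-QX|\big)^2\le 2N\ \mathbb E\big|X^T\tilde X-Y^T\tilde Y\big| .$$

**Proof:** Let $k\le2N$ be the dimension of the span of the support of $(X,Y)$. We may assume $k\ge1$. The linear maps $T$ from this span to $R^k$ with $\mathbb E|T(X,Y)|\le1$ form a compact set. Choose one that maximizes $|\det T|$, and put $Z=T(X,Y)$. Then $\mathbb E|Z|=1$.

For every matrix $M$ we have $|\det(I+\varepsilon M)|^{1/k}\le\mathbb E|(I+\varepsilon M)Z|$, with equality at $\varepsilon=0$. Differentiating at $0$ gives

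$$\mathbb E\big[ZZ^T/|Z|\big]=I/k, \tag{8}$$

where such quotients are zero at $Z=0$.

Write $X=B_1Z$, $Y=B_2Z$, $P_i=B_i^TB_i$ and $\Delta=P_1-P_2$. By (8),

$$\frac{\|\Delta\|_{tr}}{k^2}=\mathbb E\,\frac{(Z^T\Delta\tilde Z)(Z^T\operatorname{sgn}(\Delta)\tilde Z)}{|Z||\tilde Z|}\le\mathbb E|Z^T\Delta\tilde Z|=\mathbb E|X^T\tilde X-Y^T\tilde Y|.$$

Polar decomposition gives $\|B_1B_2^T\|_{tr}\ge\operatorname{tr}(P_1^{1/2}P_2^{1/2})$. So, by Lemma 3,

$$\min_Q\|B_2-QB_1\|_F^2=\operatorname{tr}P_1+\operatorname{tr}P_2-2\|B_1B_2^T\|_{tr}\le\|\Delta\|_{tr}.$$

Cauchy-Schwarz and (8) give $(\mathbb E|(B_2-QB_1)Z|)^2\le\|B_2-QB_1\|_F^2/k$. The three estimates together prove the lemma. ∎

Let $W$ be Hermitian, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $\psi_j$. Let $\hat c\in R^N$ satisfy $|\hat c|\le1$, and put $\gamma_j=\hat c^T\psi_j$. For $\lambda_j\ne0$ define the relative gap

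$$\theta_j=\min\Big\{1,\ \min_{k\ne j}\frac{|\lambda_j-\lambda_k|}{\max(|\lambda_j|,|\lambda_k|)}\Big\},\qquad\text{and put}\qquad \Gamma(W,\hat c)=N+\sum_{\lambda_j\ne0}\frac1{\theta_j|\gamma_j|}.$$

**Lemma 5:** Suppose $\Gamma(W,\hat c)<\infty$. Let $\eta:R\to\mathbb C^N$ be Lipschitz with compact support, and let $\dot\eta=iW(\eta-p)+q$ with $p,q\in L^1$. Then, for every $h>0$,

$$\|\eta(\cdot+h)-\eta\|_1\le C\,\Gamma(W,\hat c)\,\Theta,\qquad \Theta:=\|p\|_1+h\|q\|_1+h\|\hat c^T\dot\eta\|_1 .$$

**Proof:** In the basis $\psi_k$ we have $\dot\eta_k-i\lambda_k\eta_k=f_k:=q_k-i\lambda_kp_k$. Put $o=\hat c^T\dot\eta=\sum_k\gamma_k\dot\eta_k$.

Define the norm of a Fourier multiplier as the $L^1$ norm of its kernel. It is invariant under affine changes of frequency. By Cauchy-Schwarz and Plancherel it is at most $C$ times the Sobolev $H^1$ norm of the multiplier. Let $m_0(x)=(1-x^2)^+$. Then $(1-m_0(x))/x$ has norm at most $C$, and $m_0(x)/(x-y)$ has norm at most $C/|y|$ for $|y|\ge2$.

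Fix $j$ with $\lambda_j\ne0$, and put $m(\tau)=m_0\big(2(\tau-\lambda_j)/(\theta_j|\lambda_j|)\big)$. The Fourier transforms satisfy

$$i\gamma_j\hat\eta_j=\frac{1-m}{\tau-\lambda_j}\gamma_j\hat f_j+\frac m\tau\,\hat o-\sum_{k\ne j}\frac{m}{\tau-\lambda_k}\gamma_k\hat f_k .$$

The multipliers have norms at most $C/(\theta_j|\lambda_j|)$, $C/|\lambda_j|$ and $C/|\lambda_j-\lambda_k|$, respectively. Using $\sum|\gamma_k|^2\le1$, we obtain

$$|\gamma_j|\|\eta_j\|_1\le\frac{C\|o\|_1}{|\lambda_j|}+\sum_k\frac{C|\gamma_k|\|f_k\|_1}{\theta_j\max(|\lambda_j|,|\lambda_k|)}\le\frac C{\theta_j}\Big(\|p\|_1+\frac{\|q\|_1+\|o\|_1}{|\lambda_j|}\Big).$$

We now bound $\|\eta_j(\cdot+h)-\eta_j\|_1$. If $h|\lambda_j|\ge1$, it is at most $2\|\eta_j\|_1\le C\Theta/(\theta_j|\gamma_j|)$. If $0<h|\lambda_j|<1$, it is at most

$$h\|\dot\eta_j\|_1\le h|\lambda_j|\|\eta_j\|_1+\Theta\le C\Theta/(\theta_j|\gamma_j|)+\Theta .$$

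For a zero eigenvalue it is at most $h\|q_j\|_1\le\Theta$. Summing over $j$ proves the lemma. ∎

The next lemma is a spacing estimate in the spirit of Minami (1996). Its interlacing step follows an idea of Combes *et al.* (2009). Our randomness is multiplicative, which makes the bound independent of the matrix.

**Lemma 6:** For every fixed Hermitian $B$ and $0<\delta<1$, with probability at least $1-\delta$,

$$\Gamma(D^{1/2}BD^{1/2},D^{1/2}c)\le CN^{5/2}\delta^{-1}\log^2(eN/\delta).$$

**Proof:** By the Courant-Fischer formula,

$$\lambda_k=\max_{\dim U=k}\ \min_{0\ne x\in U}\frac{x^*Bx}{x^*D^{-1}x}.$$

Thus the sign of $\lambda_k$ does not depend on $D$. A positive $\lambda_k$ is locally Lipschitz, homogeneous of degree one, and nondecreasing in each $d_i$. In particular, $\sum_id_i\,\partial_i\log\lambda_k=1$ almost everywhere.

Suppose $\lambda_{k+1}>0$ and $0<\theta\le1/2$. Let $\mathcal B$ be the event $\lambda_{k+1}>(1-\theta)\lambda_k$. Let $\mu_i$ be the $k$-th eigenvalue of the matrix with row and column $i$ deleted. It does not depend on $d_i$, and $\lambda_k\ge\mu_i\ge\lambda_{k+1}$.

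On $\mathcal B$ we thus have $\log\lambda_k\in[\log\mu_i,\log\mu_i+2\theta]$. Integrate first in $d_i$, which has density $2$:

$$\mathbb P(\mathcal B)=\sum_i\mathbb E\big[1_{\mathcal B}\,d_i\,\partial_i\log\lambda_k\big]\le4N\theta .$$

Negative eigenvalues are treated by passing to $-B$. If $\theta_j<\theta\le1/2$, such an event occurs for $\lambda_j$ and one of its two neighbours. Hence $\mathbb P(\theta_j<\theta)\le8N\theta$, and this is trivial for $\theta>1/2$.

The real or the imaginary part of $D^{1/2}\psi_j$ has norm at least $1/2$. Since $c$ is uniform on the sphere, $\mathbb P(|\gamma_j|<s\mid D)\le C\sqrt N\,s$.

Put $\ell=1+\log(eN/\delta)\ge2$ and $\rho=1-1/\ell$. If $\mathbb P(Z<s)\le\beta s$ for all $s>0$, then $\mathbb EZ^{-\rho}\le\ell\beta^\rho$. Apply this to $|\gamma_j|$ given $D$, and then to $\theta_j$. Subadditivity of $x^\rho$ yields $\mathbb E\Gamma^\rho\le2N\ell^2(CN^{3/2})^\rho$.

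By Markov's inequality, $\Gamma\le CN^{3/2}(2N\ell^2/\delta)^{1/\rho}$ with probability at least $1-\delta$. The lemma follows because $1/\rho=1+1/(\ell-1)$ and $(2N\ell^2/\delta)^{1/(\ell-1)}\le8e$. ∎

From now on,

$$K(N,\delta)=N^3\delta^{-2}\log^2(eN/\delta).$$

In the next lemma the curves may depend on $\omega$ in any measurable way.

**Lemma 7:** Let $t\ge1$, $0<h\le1/4$ and $R>0$. For each $\omega$, let $\xi:[0,t]\to R^N$ and the scalar function $w$ be Lipschitz, and let $\varphi\ge0$. Suppose all three are jointly measurable in $\omega$ and time. Put $a=-D^{-1}\dot\xi-c\dot w$, and assume:

a) $|\xi|,|\dot\xi|,|\dot w|\le2R$ and $|w(t)-w(0)|\le4R$;

b) $\int_0^t\big(\varphi+\dot w^2+(c^T\dot\xi)^2\big)\,ds\le3R^2$;

c) inequality (7) holds for any two values of $\omega$ and almost all pairs of times.

Then, with probability at least $1-\delta$,

$$\frac1h\int_{t/4}^{t/2}|\xi(s+h)-\xi(s)|\,ds\le C\,K(N,\delta)\,R\sqrt{t/h}.$$

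**Proof:** *Step 1: a nonrandom linear law.* Regard $(\xi,a,\varphi)$ as a random vector by drawing both $\omega$ and a uniform time in $[0,t]$. Then $\mathbb E\varphi\le3R^2/t$ and $|\mathbb E\xi|\le2R$. Since $a$ is a time derivative, $|\mathbb Ea|\le12R/t$.

Take an independent copy and put $\Phi=a^T\tilde\xi+\tilde a^T\xi$. By c), $|\Phi|=2\Phi^+-\Phi\le2(\varphi+\tilde\varphi)-\Phi$. Therefore

$$\mathbb E|\Phi|\le4\,\mathbb E\varphi+2|\mathbb Ea||\mathbb E\xi|\le60R^2/t .$$

Apply Lemma 4 to $X=\xi/h+a$ and $Y=\xi/h-a$, for which $X^T\tilde X-Y^T\tilde Y=2\Phi/h$. We get a matrix $Q$, independent of $\omega$, such that $z=(Y-QX)/2$ satisfies

$$\mathbb E|z|<8R\sqrt{N/(ht)}. \tag{9}$$

Multiply $Q$ by a complex number of modulus one close to $1$, so that (9) persists and $I+Q$ is invertible. Then $S=h^{-1}(I+Q)^{-1}(I-Q)$ is skew-Hermitian, and $2(I+Q)^{-1}=I+hS$. The definition of $z$ becomes $a=S(\xi-hz)-z$. With the nonrandom Hermitian matrix $B=iS$, this reads

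$$D^{-1}\dot\xi=iB(\xi-hz)+z-c\dot w. \tag{10}$$

*Step 2: observation.* Put $W=D^{1/2}BD^{1/2}$ and $\hat c=D^{1/2}c$. By (9), Markov's inequality and Lemma 6, with probability at least $1-\delta$ we have both

$$\int_0^t|z|\,ds\le16\,\delta^{-1}R\sqrt{Nt/h},\qquad\Gamma(W,\hat c)\le CN^{5/2}\delta^{-1}\log^2(eN/\delta). \tag{11}$$

Let $\chi$ be the trapezoidal function that vanishes outside $[0,t]$ and equals $1$ on $[t/4,3t/4]$. By (10), $\eta=\chi D^{-1/2}\xi$ satisfies $\dot\eta=iW(\eta-p)+q$, where

$$p=h\chi D^{-1/2}z,\qquad q=\chi D^{1/2}(z-c\dot w)+\dot\chi D^{-1/2}\xi,\qquad\hat c^T\dot\eta=\chi c^T\dot\xi+\dot\chi c^T\xi .$$

Since $\|\dot\chi\|_1=2$, assumptions a) and b) give $\Theta\le Ch\big(\int_0^t|z|\,ds+R\sqrt t\big)$. For $s\in[t/4,t/2]$ we have $|\xi(s+h)-\xi(s)|\le|\eta(s+h)-\eta(s)|$. Lemma 5 and (11) finish the proof. ∎

**Theorem 2:** Fix $R>0$, $t>0$ and $0<\delta<1$. Let $L$ be a Lipschitz constant of $H$ on $\{u\in\Omega:|u-u^*|\le2R\}$. With probability at least $1-\delta$, every trajectory of (3) with $v(0)\in\Omega\times R$ and $E(v(0))<R^2$ satisfies

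$$\tfrac14\operatorname{res}(u(t))\le\sqrt{G(v(t))}\le C_0\,K(N,\delta)\,R\,\sqrt{\frac{1+L}{t}}, \tag{12}$$

where $C_0$ is an absolute constant.

**Proof:** Since $G<R^2$, we may assume $t\ge1$. Fix a dense sequence of initial states. If (12) fails for some initial state with $E<R^2$, then by continuity it fails for a member of this sequence with $E<R^2$. For such $\omega$, select the trajectory of the first such member. For all other $\omega$, select the constant trajectory $v^*$. This selection is measurable, and it suffices to prove (12) for it.

By Theorem 1, $|v-v^*|\le\sqrt2R$, $|\dot v|\le\sqrt2R$, and

$$\int_0^t\alpha\,ds\le R^2,\qquad\int_0^t(\varphi+\sigma^2+\dot\sigma^2)\,ds\le R^2 .$$

Since $\dot w=\sigma$ and $c^T\dot\xi=\sigma+\dot\sigma$, Lemma 7 applies.

The field $V$ is $\Lambda$-Lipschitz along the trajectory, with $\Lambda=L+5$. Take $h=1/(2\Lambda)$. For $0\le\tau\le h$, Gronwall's inequality gives $|\dot v(s+\tau)-\dot v(s)|\le(e^{1/2}-1)|\dot v(s)|$. Hence $|\dot v(s)|\le(3/h)|v(s+h)-v(s)|$.

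The function $G$ is nonincreasing, and $\sqrt G\le\sqrt\alpha+|\dot v|$. Thus

$$\frac t4\sqrt{G(v(t))}\le\int_{t/4}^{t/2}\big(\sqrt\alpha+|\dot v|\big)\,ds\le4R\sqrt t+\frac3h\int_{t/4}^{t/2}|\xi(s+h)-\xi(s)|\,ds .$$

Lemma 7 now gives (12). ∎

**Theorem 3:** With probability one, every trajectory of (3) starting in $\Omega\times R$ converges to an equilibrium, so that $u(t)$ converges to a solution of (2). Moreover, $\dot v(t)\to0$ uniformly on bounded sets of initial states.

**Proof:** For each integer $R\ge1$, the quantity $\sup\{G(v(t)):E(v(0))<R^2\}$ is nonincreasing in $t$. It tends to zero in probability by Theorem 2, and hence almost surely. This proves the second assertion.

Each trajectory is bounded, so it has a cluster point. That point is a zero of $V$, and its Lyapunov stability forces the trajectory to converge to it. ∎

In particular, almost every draw works for all members of any countable family of problems fixed in advance.

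## 5. Exponential Convergence

We say that a trajectory converges exponentially if $|v(t)-v(\infty)|=O(e^{-\beta t})$ for some $\beta>0$. The next theorem covers linear and convex quadratic programs, without uniqueness or nondegeneracy assumptions. One draw serves all cost vectors and right-hand sides.

**Theorem 4:** Fix the box $\Omega$ and a matrix $M$ such that $u\mapsto Mu$ is monotone on $\Omega$. Almost surely, the following holds for every $q\in R^N$ for which (2) with $H(u)=Mu+q$ is solvable: all trajectories of (3) in $\Omega\times R$ converge exponentially.

**Proof:** *Step 1: finitely many local models.* The *type* of a solution $u^*$ records, for each $i$, the sign of $H_i(u^*)$ and which endpoints of the $i$-th interval equal $u_i^*$. There are finitely many types. For each type that occurs, choose one pair $(q,u^*)$ having it. Fix $\omega$ for which Theorem 3 holds for all these representative problems. The rest of the proof is deterministic.

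Let $q$ be any vector for which the problem is solvable. The equilibrium set $\mathcal E$ is convex and is a finite union of polyhedra, so it is a polyhedron. Consider the affine functions of $v$ obtained by subtracting a finite endpoint of the $i$-th interval from $u_i$ or from $(u-D(H(u)+c\sigma))_i$. Let $\ell_1,\dots,\ell_J$ be the nonconstant ones, scaled to have unit gradient. For $p\in\mathcal E$ put

$$\rho(p)=\min\{|\ell_j(p)|:\ell_j(p)\ne0\}\in(0,\infty].$$

For $|\zeta|<\rho(p)$, the condition $p+\zeta\in\Omega\times R$ says that $\zeta$ lies in a cone, and $V(p+\zeta)$ agrees with a positively homogeneous Lipschitz field. The cone and the field depend only on the type of $p$, and not otherwise on $q$ or $p$.

At a representative equilibrium, stability keeps nearby trajectories in this neighbourhood, and their velocities tend to zero uniformly. We can rescale these trajectories and translate them to $p$. So there are $\beta_0\ge1$ and a function $\epsilon(t)\to0$ such that, for all $p\in\mathcal E$,

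$$\beta_0|v(0)-p|<\rho(p)\ \Longrightarrow\ |v(t)-p|\le\beta_0|v(0)-p|\ \text{ and }\ |\dot v(t)|\le\epsilon(t)|v(0)-p|. \tag{13}$$

*Step 2: convergence for every $q$.* Fix $v^*\in\mathcal E$. The limit set of any trajectory is compact and invariant, and $E$ is constant on it. Let $\bar v=(\bar u,\bar w)$ be a trajectory inside this set. By (6), $\varphi=\sigma=0$ along $\bar v$. By (5),

$$\nu^T(\bar u+\dot{\bar u}-u^*)=0,\qquad 0\le H(u^*)^T(\bar u-u^*)\le H(\bar u)^T(\bar u-u^*)=0 .$$

Differentiating the second relation gives $H(u^*)^T\dot{\bar u}=0$. Thus both $\nu$ and $-H(u^*)$ are normal to $\Omega$ along the whole segment from $u^*$ to $\bar u+\dot{\bar u}$.

Since $H$ is affine, (4) shows that $v^*+\varepsilon(\bar v-v^*)$ is a trajectory for $0<\varepsilon<1$, with normal vector $\varepsilon\nu-(1-\varepsilon)H(u^*)$. Applying (13) for small $\varepsilon$ gives $\dot{\bar v}\to0$. So the limit set contains an equilibrium, and by stability the original trajectory converges to it.

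*Step 3: the rate.* There are $\eta_0,\kappa_0>0$ with the following property. If $p\in\mathcal E$ and $|\ell_j(p)|\le\eta\le\eta_0$ for all $j$ in an index set, then these $\ell_j$ have a common zero in $\mathcal E$ within distance $\kappa_0\eta$ of $p$. For index sets with a common zero in $\mathcal E$, this is Lemma 2 i). For the others, $\max_j|\ell_j|$ attains a positive minimum on $\mathcal E$, and we take $\eta_0$ below these minima.

Let $v(0)$ be close to $\mathcal E$, and start with the nearest $p\in\mathcal E$. If $\beta_0|v(0)-p|\ge\rho(p)$, apply the property to the $\ell_j$ vanishing at $p$ together with one attaining $\rho(p)$. This moves $p$ to a point where more of the $\ell_j$ vanish, and multiplies $|v(0)-p|$ by at most $1+\kappa_0\beta_0$. After at most $J$ moves, (13) applies. Hence

$$|\dot v(t)|\le\epsilon(t)(1+\kappa_0\beta_0)^J\operatorname{dist}(v(0),\mathcal E).$$

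By Lemma 2 ii), there is $t_0$ such that

$$\operatorname{dist}(v(t_0),\mathcal E)\le\tfrac14\operatorname{dist}(v(0),\mathcal E) \tag{14}$$

whenever $\operatorname{dist}(v(0),\mathcal E)$ is small enough. By Step 2, every trajectory eventually meets this condition. Since $V$ is globally Lipschitz, iterating (14) shows that $|\dot v|$ decays exponentially, which proves the theorem. ∎

For nonlinear problems we use an error bound.

**Theorem 5:** Suppose that $|u-u^*|\le\kappa\operatorname{res}(u)$ on $\{u\in\Omega:|u-u^*|\le2R\}$, and let $L$ be as in Theorem 2.

i) For each integer $J\ge1$, with probability at least $1-\delta$, all trajectories with $E(v(0))<R^2$ satisfy $|u(t)-u^*|\le2^{1-J}R$ for all

$$t\ge CJ(1+\kappa^2)(1+L)K(N,\delta/J)^2 .$$

Thus the time needed is polynomial in $N$ and in the number of correct bits.

ii) If $H$ is also differentiable at $u^*$, then almost surely all trajectories in $\Omega\times R$ converge exponentially.

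**Proof i):** Where $E<R^2$, we have

$$\|v-v^*\|_D^2\le4|\xi|^2+2\sigma^2\le(64\kappa^2+4)G,$$

and so $E\le(32\kappa^2+3)G$. Put $t_0=C(1+\kappa^2)(1+L)K(N,\delta/J)^2$. Apply Theorem 2 at time $t_0$ with the radii $2^{-j}R$, $0\le j<J$, each with failure probability $\delta/J$. On the intersection of these events, $E(v(0))<4^{-j}R^2$ implies $E(v(t_0))<4^{-j-1}R^2$. Iteration gives the claim.

**ii)** The solution $u^*$ is isolated, and hence unique. The linearization $H_0(u)=H(u^*)+\nabla H(u^*)(u-u^*)$ is monotone on $\Omega$. Its residual differs from $\operatorname{res}(u)$ by $o(|u-u^*|)$, so $u^*$ is also the unique solution for $H_0$.

Almost surely, the network for $H_0$ satisfies (14) with $\mathcal E=\{v^*\}$. The two vector fields differ by $o(|v-v^*|)$. By Gronwall's inequality, the network for $H$ then satisfies $|v(t_0)-v^*|\le\frac12|v(0)-v^*|$ near $v^*$. Theorem 3 completes the proof. ∎

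## 6. The Neural Network for Monotone Inclusion Problems

Lemma 7 uses no regularity of the operator. It therefore also applies to nonsmooth saddle problems and to general closed convex constraint sets. Let $\mathcal A$ be a maximal monotone operator on $R^N$ with $0\in\mathcal A(u^*)$. Consider

$$\dot u\in-D\big(\mathcal A(u)+c\sigma\big),\qquad\dot w=\sigma,\qquad\sigma=c^Tu-w. \tag{15}$$

This is the flow of an operator that is maximal monotone for $\|\cdot\|_D$. It defines a contraction semigroup on $\overline{\operatorname{dom}\mathcal A}\times R$, whose fixed points are the zeros of that operator. Trajectories starting in $\operatorname{dom}\mathcal A\times R$ are Lipschitz, with speed at most the least norm of the right-hand side at time zero (Brezis, 1973, Chapter III).

**Theorem 6:** For each maximal monotone $\mathcal A$ having a zero, almost surely every trajectory of (15) converges, and $u(t)$ tends to a zero of $\mathcal A$.

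**Proof:** Fix $v(0)\in\operatorname{dom}\mathcal A\times R$. The state and the velocity are bounded uniformly in time and in $\omega$. Monotonicity and Gronwall's inequality show that the trajectory depends continuously on $\omega$.

Here $a=-D^{-1}\dot u-c\dot w\in\mathcal A(u)$. Put $\xi=u-u^*$ and $\varphi=a^T\xi\ge0$. Then (7) is just monotonicity. Moreover,

$$\frac d{ds}\tfrac12\|v-v^*\|_D^2=-\varphi-\sigma^2,\qquad\frac d{ds}\tfrac12\|v(s+h)-v(s)\|_D^2\le-\big(\sigma(s+h)-\sigma(s)\big)^2 .$$

Integrate the second inequality, divide by $h^2$ and let $h\to0$. This bounds $\int_0^\infty\dot\sigma^2\,ds$ uniformly in $\omega$. So Lemma 7 applies for all $t\ge1$ with one value of $R$.

For fixed $h\le1/4$, the function $\|v(t+h)-v(t)\|_D$ is nonincreasing. By Lemma 7 and the bound on $\int\sigma^2\,ds$, it is at most $CK(N,\delta)R\sqrt{h/t}$ with probability at least $1-\delta$. Hence, almost surely, it tends to zero for all $h=1/4,1/5,\dots$

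Every cluster point is then fixed by the semigroup at all rational times, and so is an equilibrium. By contractivity, the trajectory converges to it. This holds almost surely for a countable dense set of initial states, and contractivity extends it to all initial states. ∎

## 7. Examples

Both examples are exact calculations, with $\Omega=R^N$ and unique solution $u^*=0$.

**Example 1 (the extra neuron and the random gains are both needed):** Suppose the extra neuron is removed, and $H(u)=Su$ with $S$ skew and nonsingular. Then $u^TD^{-1}u$ is conserved for every $D$, so no nonzero trajectory converges.

Now keep the neuron, but fix $D$ before the problem. Take $N=4$, a skew orthogonal matrix $S$, and $H(u)=D^{-1/2}SD^{-1/2}u$. For every $c$, the plane orthogonal to $D^{1/2}c$ and $SD^{1/2}c$ is invariant under $S$. For $\eta\ne0$ in this plane, $u=D^{1/2}e^{-tS}\eta$, $w=0$ is a periodic orbit of (3). Thus the exceptional set in Theorem 3 must depend on the problem.

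**Example 2 (the exponent in Theorem 2 is sharp):** Let $N$ be even, $t\ge N$ and $\varepsilon=\sqrt{N/t}$. Take $H(u)=\varepsilon Su$ with $S$ skew and orthogonal, so that $L\le1$. Fix any $\omega$, and put $\hat c=D^{1/2}c$ and $\Sigma=\varepsilon D^{1/2}SD^{1/2}$. The network is linear, $\dot v=-\mathcal Mv$, with $\operatorname{tr}\mathcal M=1+|\hat c|^2$ and $\|\mathcal M\|\le3$.

A real number $\mu\ge1$ is an eigenvalue of $\mathcal M$ if

$$\mu-1=\hat c^T(I-\Sigma/\mu)^{-1}\hat c=\hat c^T(I-\Sigma^2/\mu^2)^{-1}\hat c .$$

The right side lies between $|\hat c|^2/(1+\varepsilon^2)$ and $|\hat c|^2$. So there is a root in $[1,2]$, and it is at least $\operatorname{tr}\mathcal M-\varepsilon^2$. One of the other $N$ eigenvalues, say $\mu'$, must then satisfy $\operatorname{Re}\mu'\le\varepsilon^2/N=1/t$.

A unit eigenvector for $\mu'$ satisfies $w=c^Tu/(1-\mu')$, so $|w|\le2|u|$ and $|u|\ge1/\sqrt5$. Its real or its imaginary part is therefore an initial state with $E\le10$ and

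$$\operatorname{res}(u(t))=\varepsilon|u(t)|\ge\frac{\varepsilon}{e\sqrt{10}}\ge\frac19\sqrt{\frac Nt}.$$

Hence the power of $t$ in (12) cannot be improved, and a factor of order at least $\sqrt N$ is unavoidable for this network.

## 8. Conclusions

For a solvable, locally Lipschitz monotone problem on a box, one linear neuron and random gains almost surely remove the positive definiteness assumption from the projection network. The network keeps its single copy of the operator, its constant weights and its freedom from tuning. Its residual decays with the sharp exponent $1/2$ with high probability, and almost surely at an exponential rate on affine problems. We have not determined the best power of $N$ in (12), which lies between $1/2$ and $3$.
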